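\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{innerrestate}{Restatement of Theorem}
\newenvironment{restate}[1]{\renewcommand\theinnerrestate{#1}\innerrestate}{\endinnerrestate}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CNSW}{\mathrm{CNSW}}

\title{The Exact Competitive Ratio of Ex-Ante Nash Welfare\\ in Online Class Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
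\maketitle

\begin{abstract}
In online class matching, arriving items are matched to agents who are divided into $k$ classes. Hajiaghayi, Jahan, Sharifi, Shin and Springer proposed the class Nash social welfare (CNSW), the geometric mean of the class values, as an objective that combines fairness with efficiency, and studied it offline.

We determine its optimal competitive ratio for every $k$:
\[
\rho_k=\Bigg(\prod_{j=1}^k\frac{1-e^{-j}}{j}\Bigg)^{1/k}.
\]
Randomized algorithms face an oblivious adversary and are evaluated ex ante, by the geometric mean of the expected class values. No algorithm exceeds $\rho_k$, even if it may split or discard items. For divisible items, the known deterministic algorithm \textsc{Equal-Filling} attains $\rho_k$. For indivisible items, a new randomized algorithm attains it; we do not bound its running time. This algorithm is also non-wasteful and gives, in expectation, a $1-1/e$ approximation to class envy-freeness (CEF) and to class proportionality. These guarantees therefore cost nothing in the competitive ratio for CNSW.

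We also show that the \textsc{Random} algorithm of Hajiaghayi et al.\ has CNSW ratio exactly $((k+1)!)^{-1/k}$, and we lower their CEF upper bound for randomized non-wasteful algorithms from $0.761$ to $0.722$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many allocation systems must commit a resource as soon as it appears. Online bipartite matching is the basic model of this constraint: agents are known in advance, items arrive one at a time, and each item can be given to one agent who likes it. When the goal is the size of the matching, or utilitarian social welfare (USW), the best competitive ratio is $1-1/e$ \cite{kvv}.

Size is an incomplete goal when the agents belong to different communities, since a large matching may leave one community with nothing. Hosseini, Huang, Igarashi and Shah \cite{hosseini} therefore divide the agents into classes and ask for class envy-freeness (CEF) and class proportionality (CPROP). Hajiaghayi, Jahan, Sharifi, Shin and Springer \cite{source} gave a non-wasteful randomized algorithm, \textsc{Random}, that achieves one half of each. They also showed that strong fairness guarantees force a loss in USW.

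The usual compromise between fairness and efficiency is Nash welfare. Appendix~A of \cite{source} introduces its class version, CNSW. It relates CNSW maximization to non-wastefulness and to envy-freeness up to one item, and it gives a non-wasteful CEF matching that has only $\sqrt{8/9}$ of the optimal CNSW. These results concern offline matchings, which leaves the following question.

\begin{problem}\label{prob}
What fraction of the optimal CNSW can an online algorithm guarantee? Does \textsc{Random} achieve it, and is it compatible with the CEF and CPROP guarantees?
\end{problem}

\subsection{Our Results}

We answer Problem~\ref{prob} for every number of classes. Throughout, the adversary is oblivious, and a randomized algorithm is judged by its expected class values. Put
\[
c_j=\frac{1-e^{-j}}{j},\qquad \rho_k=(c_1c_2\cdots c_k)^{1/k}.
\]
Thus $\rho_1=1-1/e$, $\rho_2\approx0.523$, $\rho_3\approx0.442$, and $k\rho_k\to e$.

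\begin{theorem}[Algorithms; informal]\label{thm:alg}
For indivisible items, the randomized algorithm \textsc{Equal-Clocks} is non-wasteful, $\rho_k$-CNSW, $(1-1/e)$-CEF and $(1-1/e)$-CPROP. For divisible items, the deterministic algorithm \textsc{Equal-Filling} of \cite{hosseini} is $\rho_k$-CNSW.
\end{theorem}

\textsc{Equal-Clocks} uses exact probabilities over its own random choices, and we make no claim about its running time. Neither algorithm refers to the Nash objective, yet their ratio cannot be improved.

\begin{theorem}[CNSW upper bound; informal]\label{thm:upper}
For every $k$, no online algorithm is $\alpha$-CNSW for any $\alpha>\rho_k$, even if it may randomize, split items and discard items.
\end{theorem}

The building block of this construction also improves the bound of $0.761$ in \cite{source}.

\begin{theorem}[CEF upper bound; informal]\label{thm:cef}
No non-wasteful randomized algorithm is $0.722$-CEF, even with two classes.
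\end{theorem}

Finally, we find how much Nash welfare is guaranteed by \textsc{Random} and by fairness alone. The second statement replaces the $\sqrt{8/9}$ example of \cite{source} with a tight bound.

\begin{theorem}[Nash welfare from fairness; informal]\label{thm:fair}
The CNSW ratio of \textsc{Random} is exactly $((k+1)!)^{-1/k}$, which is less than $\rho_k$. The worst-case CNSW ratio of a non-wasteful CEF indivisible matching is the same number.
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Indivisible items & CNSW & CEF (non-wasteful) & CPROP\\
\midrule
\textsc{Random} & $((k+1)!)^{-1/k}$ & $1/2$ \cite{source} & $1/2$ \cite{source}\\
\textsc{Equal-Filling-OCS} & -- & -- & $0.593$ \cite{hosseini}\\
\textsc{Equal-Clocks} & $\rho_k$ & $1-1/e$ & $1-1/e$\\
\midrule
Upper bound & $\rho_k$ & $0.722$ & $1-1/e$ \cite{kvv}\\
\bottomrule
\end{tabular}
\caption{Ex-ante guarantees of randomized algorithms, with no restriction on running time. Entries without a citation are proved here.}
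\end{table}

\subsection{Related Work}

\paragraph{Online Matching.}
The ratio $1-1/e$ is attained by \textsc{Ranking} for indivisible items \cite{kvv} and by water-filling for divisible ones \cite{kp}. We use the random ranks and the upper triangular instance of Karp, Vazirani and Vazirani \cite{kvv}. We also use the method of Devanur, Jain and Kleinberg \cite{djk}, which splits the gain of each match between its endpoints and compares the run with one in which an agent is deleted.

\paragraph{Fair Division.}
Maximum Nash welfare yields envy-freeness up to one item for additive valuations \cite{caragiannis} and, with non-redundant bundles, for matroid rank valuations \cite{benabbou}. Our algorithm lets classes accumulate probability at equal rates, an idea from the simultaneous eating procedure of Bogomolnaia and Moulin \cite{bm}.

\paragraph{Fair Online Matching.}
Hosseini et al.\ \cite{hosseini} proved that \textsc{Equal-Filling} is non-wasteful, $(1-1/e)$-CEF and $(1-1/e)$-CPROP for divisible items. For indivisible items they obtained $0.593$-CPROP, and they obtained $(1-1/e)$-CEF with a different, wasteful algorithm. Borst and Springer \cite{borst} combined constant CEF with USW above $1/2$ and strengthened the price of fairness bound of \cite{source}. We know of no earlier competitive analysis of CNSW.

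\paragraph{Online Nash Welfare.}
For $k$ additive agents and divisible items, Banerjee, Gkatzelis, Gorokh and Jin \cite{bggj} showed that the best ratio is of order $1/k$, using instances with geometrically growing values. We borrow that device. Better ratios are possible with predictions \cite{bggj} or on balanced instances \cite{huang}.

The closest result to ours is due to Banerjee, Deo-Campo Vuong and Kleinberg \cite{bdk}. They prove that water-filling is minimax optimal for symmetric concave functions of the agents' loads, and they compute its exact Nash ratio, which is asymptotic to $e/k$. So the asymptotic behaviour of $\rho_k$ is already present without classes. Their theorem does not cover CNSW, which is not symmetric in the agents. Our contribution is the exact ratio when each class must also solve its own online matching problem, and its attainment with indivisible items.

\section{Model}\label{sec:model}

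An instance is a finite bipartite graph with agents $N$, items $M$ and edges $E$. Agent $a$ \emph{likes} item $o$ if $(a,o)\in E$. The agents are partitioned into classes $N_1,\dots,N_k$, and $[k]=\{1,\dots,k\}$. We write $H_n$ for the $n$-th harmonic number, with $H_0=0$.

\paragraph{Matching.}
A (divisible) matching $X$ puts weights $x_{a,o}\ge0$ on the edges, with total at most $1$ at each vertex. It is \emph{indivisible} if all weights are $0$ or $1$. The total at an agent is her \emph{load}, and she is \emph{saturated} if it is $1$. The bundle of class $i$ is $Y_i(X)=(\sum_{a\in N_i}x_{a,o})_{o\in M}$.

\paragraph{Class Valuations.}
The value $V_i(X)$ is the total load of $N_i$. For $\mathbf p\in[0,1]^M$, the \emph{optimistic valuation} $V_i^*(\mathbf p)$ is the largest value of class $i$ in a divisible matching that uses at most $p_o$ of each item $o$. It is nondecreasing and concave in $\mathbf p$.

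\subsection{Definitions of Fairness}

We state the definitions for a random matching $X$, which includes the deterministic case, and write $v_i=\E[V_i(X)]$.

\begin{definition}[CEF and CPROP \cite{hosseini}]
$X$ is $\alpha$-\textbf{CEF} if $v_i\ge\alpha\,\E[V_i^*(Y_l(X))]$ for all classes $i,l$. It is $\alpha$-\textbf{CPROP} if $v_i\ge\alpha\,\mathrm{prop}_i$ for all $i$, where $\mathrm{prop}_i=\max_{X'}\min_l V_i^*(Y_l(X'))$ and $X'$ ranges over divisible matchings.
\end{definition}

\subsection{Definitions of Efficiency}

\begin{definition}[Non-Wastefulness]
$X$ is \textbf{non-wasteful} if, with probability one, every edge has a saturated agent or a fully assigned item.
\end{definition}

\begin{definition}[Class Nash Social Welfare]
For a fixed matching $X^*$, let $\CNSW(X^*)=(\prod_iV_i(X^*))^{1/k}$, as in \cite{source}. A random matching $X$ is $\alpha$-\textbf{CNSW} if $(\prod_iv_i)^{1/k}\ge\alpha\,\CNSW(X^*)$ for every divisible matching $X^*$.
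\end{definition}

All our hard instances use an indivisible $X^*$. Our results are therefore unchanged if the benchmark is restricted to indivisible matchings.

\subsection{Online Model}

The agents and classes are known in advance. The items arrive one at a time with their edges, and each is allocated irrevocably on arrival. The input is fixed before the algorithm's random choices, and it may end at any time. An algorithm has one of the properties above if its output has it on every instance with $k$ classes.

Taking expectations class by class follows the convention for CEF and CPROP. Remark~\ref{rem:expost} treats the realized CNSW.

\section{Randomized Algorithms}\label{sec:algo}

As in \textsc{Ranking}, each agent $a$ draws an independent uniform rank $y_a\in(0,1)$. Within a class, lower ranks have priority. To compare agents of different classes, each item comes with one clock per class.

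A \emph{clock system} is a tuple of continuous nondecreasing functions $t_1,\dots,t_k:[0,k]\to[0,1]$ with $t_i(0)=0$ and $t_i(k)=1$. It \emph{calls} agent $a\in N_i$ at the first time $s$ with $t_i(s)=y_a$. The call time is an injective function of $y_a$. Hence call times are independent, have no atoms, and are almost surely distinct.

Let $A=A(y)$ be a set of agents that depends measurably on the ranks. Let $W_i(s)$ be the probability that some agent of $A$ is called by time $s$ and the first one called belongs to class $i$. The clock system is \emph{balanced for $A$} if
\begin{equation}\label{eq:balanced}
W_i(s)\ge W_l(s)\qquad\text{for all } i,l,s \text{ with } t_i(s)<1 .
\end{equation}
So all classes whose clocks have not reached $1$ accumulate winning probability at the same rate.

\begin{lemma}\label{lem:clocks}
Every such $A$ has a balanced clock system.
\end{lemma}

\begin{algorithm}[h]
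\caption{\textsc{Equal-Clocks}}\label{alg}
\begin{algorithmic}[1]
\STATE Draw independent uniform ranks $y=(y_a)_{a\in N}$
\FOR{each arriving item $o$}
\STATE For every rank vector $y'$, let $A_o(y')$ be the set of agents who like $o$ and would now be unmatched had the ranks been $y'$
\STATE Fix a clock system $(t_{i,o})_{i\in[k]}$ that is balanced for $A_o$, without looking at $y$
\STATE If $A_o(y)\ne\emptyset$, match $o$ to the first agent of $A_o(y)$ to be called
\ENDFOR
\end{algorithmic}
\end{algorithm}

By induction, the clocks in Algorithm~\ref{alg} depend only on the graph revealed so far. The algorithm is therefore online, and on a fixed instance its clocks are deterministic.

\begin{restate}{\ref{thm:alg}}[Formal]
For every $k\ge1$, Algorithm~\ref{alg} outputs a random indivisible matching that is non-wasteful, $\rho_k$-CNSW, $(1-1/e)$-CEF and $(1-1/e)$-CPROP. The divisible algorithm \textsc{Equal-Filling} is $\rho_k$-CNSW.
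\end{restate}

The CNSW guarantee rests on two lemmas. The first shows that the two algorithms satisfy the same accounting inequality, so indivisibility causes no loss in the analysis. For a measurable $g:[0,1]\to[0,1]$, we write $G(z)=\int_0^zg$.

\begin{lemma}[Levels]\label{lem:levels}
Run either algorithm on any instance. There are random variables $\theta_a,z_{i,o}\in[0,1]$ with the following properties, where $S_o=\{i:z_{i,o}<1\}$.
\begin{enumerate}
\item[(a)] If $a\in N_i$ likes $o$, then $\theta_a\ge z_{i,o}$ almost surely.
\item[(b)] For every class $i$ and every measurable $g:[0,1]\to[0,1]$,
\[
v_i\ \ge\ \E\Bigg[\sum_{a\in N_i}G(\theta_a)+\sum_{o:\,i\in S_o}\frac{1-g(z_{i,o})}{|S_o|}\Bigg].
\]
\end{enumerate}
\end{lemma}

Because (b) holds for all $g$, we can choose a different function for each class after seeing the values $v_i$. The second lemma makes this choice.

\begin{lemma}[Gain sharing]\label{lem:sharing}
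Let $0<w_1\le\dots\le w_k$. There are measurable $g_1,\dots,g_k:[0,1]\to[0,1]$ such that the numbers $r_j=G_j(1)$ satisfy $\prod_jr_j\ge\prod_jc_j$, and
\begin{equation}\label{eq:sharing}
w_jG_j(z_j)+\frac1{|S|}\sum_{i\in S}w_i\big(1-g_i(z_i)\big)\ \ge\ w_jr_j
\qquad\text{for all } j\in S\subseteq[k],\ z\in[0,1]^S .
\end{equation}
\end{lemma}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:alg}]
Order the classes from richest to poorest, and give class $j$ the weight $w_j=1/v_j$. The two lemmas and weak duality give $\sum_jr_jV_j(X^*)/v_j\le k$. The AM--GM inequality then gives the ratio $\rho_k$.

The main work is in Lemma~\ref{lem:sharing}. A class that shares items with $j-1$ richer classes suggests the choice $g_j(z)=e^{j(z-1)}$, for which $G_j(1)=c_j$. This choice violates \eqref{eq:sharing}: a poorer class at a level near $1$ enlarges $S$ but adds almost nothing to the sum. We therefore cap each $g_j$ below $1$. The cap costs class $j$ an amount quadratic in its size, but it allows class $j+1$ to use a larger function. Theorem~\ref{thm:upper} leaves no room for a net loss, and we choose the caps so that the gains pay for the losses in a telescoping product.

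Appendix~\ref{app:alg} has the complete proofs, including those for CEF and CPROP.
\end{proof}

\section{CNSW and CEF Upper Bounds}\label{sec:upper}

Both bounds use parallel copies of the upper triangular graph of \cite{kvv} that share their items. A \emph{triangle of size $n$ on $m$ blocks} starts with $m$ disjoint blocks of $n$ agents who like no earlier item. All these agents are initially \emph{active}. Then $n$ items arrive, each liked by exactly the active agents. After each item, one uniformly random active agent of every block is \emph{retired}. These choices are independent of the algorithm.

\begin{lemma}\label{lem:triangle}
For any online algorithm, the $m$ agents retired after item $t$ receive at most $\min\{m,H_n-H_{n-t}\}$ in total from the triangle, in expectation. The expected amount assigned in the whole triangle is at most $(1-e^{-m})n+m$.
\end{lemma}

\subsection{Class Nash welfare}

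\begin{restate}{\ref{thm:upper}}[Formal]
For every $k\ge1$, every $\eps>0$ and every randomized online algorithm for divisible items, there are an instance with $k$ classes of equal size and an indivisible matching $X^*$ with $\CNSW(X^*)>0$ such that $(\prod_iv_i)^{1/k}\le(\rho_k+\eps)\,\CNSW(X^*)$.
\end{restate}

\begin{proof}[Proof Sketch]
For $j=k,\dots,1$, present a triangle with one block in each of the $j$ surviving classes, and then eliminate a random survivor. Make each triangle much larger than the previous one. In hindsight, the eliminated class could have taken all items of its last triangle. By Lemma~\ref{lem:triangle}, it receives at most about a $c_j$ fraction of them. See Appendix~\ref{app:upper}.
\end{proof}

\subsection{Class envy-freeness}

\begin{restate}{\ref{thm:cef}}[Formal]
If a randomized non-wasteful online algorithm for two classes is $\alpha$-CEF, with divisible or indivisible items, then $\alpha\le1-s/(e^s+1)$ for every $s\in(0,2)$. Taking $s=1.28$ gives $\alpha<0.722$.
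\end{restate}

\begin{proof}[Proof Sketch]
Start a triangle with one block in each class, and stop it when an $e^{-s}$ fraction of the agents is active. Choose a random class, and send many items liked by its active agents and by fresh agents of the other class. The active agents are now saturated whatever they received before, so those earlier items did not help the chosen class. On the other hand, it could use the entire bundle of the other class. See Appendix~\ref{app:upper}.
\end{proof}

\section{Price of Fairness}\label{sec:pof}

When the number of classes is unrestricted, a non-wasteful $\alpha$-CEF algorithm has USW ratio at most $1-e^{\alpha-1}/(1+\alpha)$ \cite{borst}. This is below $1-1/e$ for every $\alpha>0$. Theorems~\ref{thm:alg} and~\ref{thm:upper} show that CNSW behaves differently. Requiring non-wastefulness, $(1-1/e)$-CEF and $(1-1/e)$-CPROP leaves its optimal ratio unchanged.

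Fairness alone does not give the optimal ratio, however. Recall that \textsc{Random} \cite{source} picks a uniformly random class among those with an unmatched agent who likes the item, and then a uniformly random such agent in that class.

\begin{restate}{\ref{thm:fair}}[Formal]
Let $k\ge1$ and $\alpha\in(0,1]$.
\begin{enumerate}
\item[(a)] \textsc{Random} is $((k+1)!)^{-1/k}$-CNSW.
\item[(b)] Every fixed indivisible matching that is non-wasteful and $\alpha$-CEF is $\prod_{j=1}^k\big(2+\frac{j-1}{\alpha}\big)^{-1/k}$-CNSW.
\end{enumerate}
Neither factor can be increased.
\end{restate}

\begin{proof}[Proof Sketch]
Remove the $j-1$ richest classes. No matching gives the remaining classes more than $j+1$ times their total value in case (a), or more than $2+(j-1)/\alpha$ times in case (b). Summation by parts turns these $k$ inequalities into a bound on the product. One family of instances with geometrically separated sizes makes them all asymptotically tight. See Appendix~\ref{app:pof}.
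\end{proof}

Since $e^j>j+1$, we have $c_j>1/(j+1)$, so \textsc{Random} is suboptimal for every $k$. With two classes its ratio is about $0.408$, against the optimal $0.523$. The quotient of the two ratios tends to $1$ as $k$ grows.

\section{Discussion \& Open Problems}

The optimal ex-ante ratio for CNSW is $\rho_k$ for both divisible and indivisible items. One non-wasteful algorithm attains it together with the optimal CPROP ratio.

Three questions remain. First, can the guarantees of \textsc{Equal-Clocks} be achieved in polynomial time? Estimating the clocks by sampling is a natural approach, which we have not analyzed. Second, what is the best CEF ratio of a randomized non-wasteful algorithm? Our results place it between $1-1/e$ and $0.722$. Third, what is the exact ratio for the $p$-mean of the class values when $0<p<1$? These objectives lie between CNSW and USW, and it would be interesting to know where fairness begins to have a price.

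\appendix
\section{Omitted Proofs}

\subsection{Proofs from Section~\ref{sec:algo}}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:clocks}]
For an integer $m\ge1$, build a clock system $t^{(m)}$ in $km$ steps of length $1/m$. At the start $s$ of a step, choose a class with the smallest $W^{(m)}_i(s)$ among those with $t^{(m)}_i(s)<1$. Run its clock at unit speed during the step, and hold the others fixed. This is well defined because $W_i^{(m)}(s)$ depends only on the clocks up to time $s$.

During a step, only the chosen class gains winning probability. It gains at most $|N|/m$, since a win requires some rank to lie in a given interval of length $1/m$. Suppose that $t_i^{(m)}(s)<1$, and let $s'\le s$ be the last time at which class $l$ was chosen. Class $i$ was eligible at time $s'$, so
\begin{equation}\label{eq:approx}
W_l^{(m)}(s)\le W_l^{(m)}(s')+\frac{|N|}m\le W_i^{(m)}(s')+\frac{|N|}m\le W_i^{(m)}(s)+\frac{|N|}m .
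\end{equation}
If $l$ has not been chosen, then $W_l^{(m)}(s)=0$ and the final bound still holds.

All these clocks are $1$-Lipschitz. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a clock system $t$. Each $t_i$ takes all but countably many values in $(0,1)$ exactly once. If an agent's rank is such a value, her call times converge along the subsequence to her call time under $t$.

Fix $s$. Almost surely, all call times converge, and their limits are distinct and different from $s$. Dominated convergence gives $W_i^{(m)}(s)\to W_i(s)$ for every $i$. If $t_i(s)<1$, then $t_i^{(m)}(s)<1$ for all large $m$ in the subsequence, and \eqref{eq:approx} gives \eqref{eq:balanced}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
\textbf{Equal-Clocks.} Let $\sigma_o$ be the call time of the agent who receives $o$, or $\sigma_o=k$ if $o$ is discarded. Put $z_{i,o}=t_{i,o}(\sigma_o)$. If $o$ goes to $a\in N_i$, then $z_{i,o}=y_a<1$. If $o$ is discarded, then $S_o=\emptyset$.

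We first find the distribution of the winning class. Let $T_i$ be the first time at which $t_{i,o}$ equals $1$. Take a class $l$ with the largest $T_l$, and let $\mu$ be the measure with distribution function $W_l$. By \eqref{eq:balanced}, $W_i=W_l$ on $[0,T_i)$, and class $i$ cannot win at any later time. Thus, for every Borel set $B$,
\[
\Pr[o\text{ goes to class }i\text{ and }\sigma_o\in B]=\mu\big(B\cap[0,T_i)\big).
\]
Since $i\in S_o$ exactly when $\sigma_o<T_i$, it follows that
\begin{equation}\label{eq:uniform}
\Pr[o\text{ goes to class }i\mid\sigma_o]=
\begin{cases}1/|S_o|&\text{if }i\in S_o,\\0&\text{otherwise.}\end{cases}
\end{equation}

Now fix $a\in N_i$. Consider a second run with the \emph{same clocks} and ranks, in which $a$ is deleted. Let $\sigma_o^{-a}$ be its times, and define
\[
\theta_a=\max\{t_{i,o}(\sigma_o^{-a}):a\text{ likes }o\},
\]
with $\theta_a=0$ if $a$ likes nothing. Note that $\theta_a$ is independent of $y_a$.

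Let $U$ and $U^{-a}$ be the sets of unmatched agents in the two runs. We claim that $U\supseteq U^{-a}$ at all times. This holds initially. If the true run then matches an item to an agent of $U^{-a}$, she is also the first agent of $U^{-a}$ to be called among those who like the item, so she leaves both sets. Otherwise the true run removes no agent of $U^{-a}$. This proves the claim. It follows that $\sigma_o\le\sigma_o^{-a}$ for every $o$, which gives (a).

Suppose that $a$ is never matched. Then the two runs make the same choices, and every item $o$ that she likes calls her after time $\sigma_o=\sigma_o^{-a}$. Hence $\theta_a\le y_a$. So $a$ is matched whenever $y_a<\theta_a$, and
\[
\E\big[g(y_a)\,\one[a\text{ is matched}]\big]\ge\E[G(\theta_a)].
\]
Splitting each match into $g(y_a)$ and $1-g(y_a)$ gives
\[
V_i(X)=\sum_{a\in N_i}g(y_a)\,\one[a\text{ is matched}]+\sum_o\big(1-g(z_{i,o})\big)\,\one[o\text{ goes to class }i].
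\]
Take expectations and apply \eqref{eq:uniform} to obtain (b).

\medskip\noindent\textbf{Equal-Filling.} This algorithm pours each item at unit rate for one unit of time. The flow is split equally among the classes that have an unsaturated agent who likes the item, and it is discarded if there is no such class. Each class spreads its part equally over its least loaded agents who like the item.

Let $\theta_a$ be the final load of $a$. Choose a uniformly random moment in the pouring of $o$. Let $z_{i,o}$ be the least load at that moment among the agents of $N_i$ who like $o$, or $1$ if there are none. Loads only increase, so (a) holds.

When an agent with load $z$ receives flow, credit a fraction $g(z)$ of it to her and the rest to the item. Agent $a$ collects $G(\theta_a)$ in total. Class $i$ receives item $o$ at rate $1/|S_o|$ while $i\in S_o$, and at rate zero otherwise. Hence (b) holds with equality.
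\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sharing}]
\textbf{Step 1: a family of functions.} Take an integer $m\ge1$ and reals $b\in[0,1)$ and $\beta\ge0$ such that
\begin{equation}\label{eq:adm}
s:=\frac{b+\beta}{1-b}\le m\qquad\text{and}\qquad(m-1)\beta\le b .
\end{equation}
Define
\[
g(z)=(1-b)\min\{1,\,e^{m(z-1)+s}\},\qquad D(z)=G(1)-G(z).
\]
For $z\ge1-s/m$ we have $1-g(z)=b$ and $mD(z)\le(1-b)s=b+\beta$. For $z\le1-s/m$, integration gives
\[
mD(z)=(b+\beta)+(1-b)-g(z)=1+\beta-g(z).
\]
Therefore, for all $z\in[0,1]$,
\begin{equation}\label{eq:profile}
1-g(z)=\max\{b,\ mD(z)-\beta\}\ \ge\ (m-1)D(z).
\end{equation}
For the last inequality, use the first term of the maximum and \eqref{eq:adm} if $D(z)\le\beta$, and the second term otherwise.

At $z=0$ we get $mG(1)=1+\beta-(1-b)e^{s-m}$. Since $(1-b)(1+s)=1+\beta$, this can be written as
\begin{equation}\label{eq:ratio}
\frac{G(1)}{c_m}=1+\beta-\frac{K(b,\beta)}{e^m-1},\qquad
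K(b,\beta):=(1-b)(e^s-1-s)=\sum_{n\ge2}\frac{(b+\beta)^n}{n!\,(1-b)^{n-1}} .
\end{equation}

\medskip\noindent\textbf{Step 2: the parameters.} Put $x_j=\dfrac{2w_{j-1}}{3w_j}\le\dfrac23$ for $2\le j\le k$, and $x_1=x_{k+1}=0$. A \emph{regular} class $j$ uses the function of Step 1 with
\[
m_j=j,\qquad b_j=\max\Big\{x_j,\frac{x_{j+1}}{j+1}\Big\},\qquad\beta_j=\frac{3x_j^2}{2j}.
\]
If $x_2\le4/9$, all classes are regular. If $x_2>4/9$, that is, if $w_1/w_2>2/3$, then the classes $j\ge3$ are regular and classes $1$ and $2$ are \emph{exceptional}. They use
\[
m_1=m_2=2,\qquad b_1=b_2=\tfrac38,\qquad\beta_1=\tfrac38,\qquad\beta_2=\tfrac14 .
\]

We check \eqref{eq:adm}. The exceptional classes have $s=6/5$ and $s=1$, and both have $\beta\le b$. A regular class has $\beta_j\le x_j/j\le b_j/j$, which gives the second condition. The first condition follows from the table below, whose first two rows use $x_2\le4/9$.
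\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc|l}
\text{regular class}&b_j\le&\beta_j\le&s\le&K(b_j,\beta_j)\le\\\hline
j=1&2/9&0&2/7&\frac{63}4\big(e^{2/7}-\frac97\big)\,b_j^2\le0.71\,b_j^2\\
j=2&4/9&b_j/3&16/15&\frac{45}{16}\big(e^{16/15}-\frac{31}{15}\big)\,b_j^2\le2.4\,b_j^2\\
j\ge3&2/3&b_j/3&8/3&\frac34\big(e^{8/3}-\frac{11}3\big)\,b_j^2\le8.1\,b_j^2
\end{array}
\]
The last column will be used in Step 4. To verify it, note from the series in \eqref{eq:ratio} that $K$ increases with $\beta$, and that $K(b,\kappa b)/b^2$ increases with $b$ for fixed $\kappa\ge0$. So it suffices to evaluate at the largest allowed $b$ and $\beta$.

We also record that $r_j\le2/3$ for every class. Indeed, \eqref{eq:ratio} gives $r_j\le(1+\beta_j)c_{m_j}$. This equals $1-1/e$ if $m_j=1$, and it is at most $\frac{11}8c_2<0.6$ otherwise.

\medskip\noindent\textbf{Step 3: inequality \eqref{eq:sharing}.} Fix $j\in S$ and put $D=r_j-G_j(z_j)\in[0,2/3]$. Since $1-g_i\ge b_i$ for all $i$, it suffices to prove
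\begin{equation}\label{eq:goal}
1-g_j(z_j)+\sum_{i\in S\setminus\{j\}}\frac{w_i}{w_j}\,b_i\ \ge\ |S|\,D .
\end{equation}
A regular class $i>j$ contributes at least $(w_i/w_{i-1})x_i=2/3\ge D$ to the sum. We may therefore assume that $S$ contains no such class.

Suppose that $j$ is regular. Then so is every $i>j$, and hence $S\subseteq[j]$. If $|S|\le j-1$, then \eqref{eq:goal} follows from \eqref{eq:profile}. If $S=[j]$, then \eqref{eq:profile} gives $1-g_j(z_j)\ge jD-\beta_j$, so we need the sum to be at least $\beta_j$. For $j=1$ we have $\beta_1=0$. For $j\ge2$ we have $b_{j-1}\ge x_j/j$, whether or not class $j-1$ is regular. That class therefore contributes at least $\frac32x_j\cdot x_j/j=\beta_j$.

Suppose that $j$ is exceptional. Then $S\subseteq\{1,2\}$, and the case $|S|=1$ follows from \eqref{eq:profile}. If $|S|=2$, we again need the other class to contribute $\beta_j$. It does, because
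\[
\frac{w_2}{w_1}b_2\ge\frac38=\beta_1\qquad\text{and}\qquad\frac{w_1}{w_2}b_1\ge\frac23\cdot\frac38=\beta_2 .
\]

\medskip\noindent\textbf{Step 4: the product.} Let $\lambda_1=\lambda_2=3/7$, and let $\lambda_j=9/(7j)\le3/7$ for $j\ge3$. We have
\[
\frac{0.71}{e-1}<\frac37,\qquad\frac{2.4}{e^2-1}<\frac37,\qquad
\frac{8.1\,j}{e^j-1}\le\frac{24.3}{e^3-1}<\frac97\quad(j\ge3).
\]
So the table gives $K(b_j,\beta_j)/(e^j-1)\le\lambda_jb_j^2$ for every regular class.

Put $\delta_j=3x_j^2/(7j^2)$. Then $\delta_1=\delta_{k+1}=0$ and $0\le\delta_j\le1/21$. For a regular class, \eqref{eq:ratio} and the bound $b_j^2\le x_j^2+x_{j+1}^2/(j+1)^2$ give
\[
\frac{r_j}{c_j}\ \ge\ 1+\Big(\frac3{2j}-\lambda_j\Big)x_j^2-\delta_{j+1}\ \ge\ 1+\frac32\delta_j-\delta_{j+1}.
\]
The second inequality is trivial for $j=1$. For $j=2$ it follows from $\frac9{28}\ge\frac9{56}$, and for $j\ge3$ from $\frac3{14j}\ge\frac9{14j^2}$. Since $1+\frac32\delta\ge1/(1-\delta)$ for $0\le\delta\le1/3$, we obtain
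\[
\frac{r_j}{c_j}\ \ge\ \Big(1+\frac32\delta_j\Big)(1-\delta_{j+1})\ \ge\ \frac{1-\delta_{j+1}}{1-\delta_j}.
\]
The regular classes form a final segment of $[k]$, and $\delta_{k+1}=0$. The product of the right-hand sides over these classes therefore telescopes to a number that is at least $1$. Finally, if classes $1$ and $2$ are exceptional, then
\[
r_1r_2=\frac{11-5e^{-4/5}}{16}\cdot\frac{10-5e^{-1}}{16}>0.547\cdot0.51>0.274>c_1c_2 .
\]
In both cases $\prod_jr_j\ge\prod_jc_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Algorithm~\ref{alg} discards an item only when all agents who like it are matched, so it is non-wasteful.

\medskip\noindent\textbf{CNSW.} This part applies to both algorithms. Relabel the classes so that $v_1\ge\dots\ge v_k$. Fix $\eps>0$, and apply Lemma~\ref{lem:sharing} with $w_j=1/(v_j+\eps)$. Using the variables of Lemma~\ref{lem:levels}, define the nonnegative numbers
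\[
\pi_a=w_jG_j(\theta_a)\quad(a\in N_j),\qquad
\pi_o=\sum_{i\in S_o}\frac{w_i\big(1-g_i(z_{i,o})\big)}{|S_o|}\quad(o\in M).
\]

Suppose that $a\in N_j$ likes $o$. If $j\notin S_o$, then $\theta_a=1$ and $\pi_a=w_jr_j$. If $j\in S_o$, then $G_j(\theta_a)\ge G_j(z_{j,o})$ and \eqref{eq:sharing} applies. In both cases $\pi_a+\pi_o\ge w_jr_j$.

Let $X^*$ be any divisible matching, and write $u_j=V_j(X^*)$. Multiply the last inequality by $x^*_{a,o}$, sum over the edges, and use Lemma~\ref{lem:levels}(b):
\[
\sum_jw_jr_ju_j\ \le\ \E\Big[\sum_a\pi_a+\sum_o\pi_o\Big]\ \le\ \sum_jw_jv_j\ \le\ k .
\]
By AM--GM, $\prod_jw_jr_ju_j\le1$. Hence $\prod_j(v_j+\eps)\ge\prod_jr_ju_j\ge\rho_k^k\prod_ju_j$. Now let $\eps\to0$.

\medskip\noindent\textbf{CEF.} Take $g(z)=e^{z-1}$. Then $G(\theta)+1-g(z)\ge1-1/e$ whenever $\theta\ge z$. Sum this over the edges of an optimal matching in the definition of $V_i^*$, using Lemma~\ref{lem:levels}(a). Almost surely, for all $\mathbf p\in[0,1]^M$ at once,
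\begin{equation}\label{eq:cover}
(1-1/e)\,V_i^*(\mathbf p)\ \le\ \sum_{a\in N_i}G(\theta_a)+\sum_{o:\,i\in S_o}p_o\big(1-g(z_{i,o})\big).
\end{equation}
Items with $i\notin S_o$ are omitted because $g(1)=1$.

Substitute the random bundle $\mathbf p=Y_l(X)$. Both $S_o$ and $z_{i,o}$ are functions of $\sigma_o$, and \eqref{eq:uniform} gives $\E[p_o\mid\sigma_o]\le1/|S_o|$ when $i\in S_o$. By Lemma~\ref{lem:levels}(b), the right-hand side of \eqref{eq:cover} has expectation at most $v_i$.

\medskip\noindent\textbf{CPROP.} Substitute $\mathbf p=(1/k,\dots,1/k)$ in \eqref{eq:cover}. Since $|S_o|\le k$, Lemma~\ref{lem:levels}(b) gives
\begin{equation}\label{eq:prop}
v_i\ge(1-1/e)\,V_i^*(1/k,\dots,1/k).
\end{equation}
The average of the $k$ bundles of any matching is at most $1/k$ in each coordinate. By concavity and monotonicity, $V_i^*(1/k,\dots,1/k)\ge\mathrm{prop}_i$.
\end{proof}

\begin{remark}[Realized welfare]\label{rem:expost}
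With indivisible items, $\E[\CNSW(X)]$ can be far below the ex-ante value. Take a triangle of size $k$ on one block, and make each agent a class. The optimum is $1$. The realized CNSW is positive only if every item goes to the agent retired just after it, which has probability at most $1/k!$.

For \textsc{Equal-Clocks}, the distinction vanishes when all classes have large values. In the proof of Lemma~\ref{lem:levels}, the difference $|U|-|U^{-a}|$ starts at $1$. It never increases, because the true run matches every item that the second run matches. So, given all ranks except $y_a$, the value $V_i(X)$ is one of two consecutive integers. The Efron--Stein inequality gives $\operatorname{Var}V_i(X)\le|N|/4$, while \eqref{eq:prop} gives $v_i\ge(1-1/e)V_i(X^*)/k$. Suppose that $k$ is fixed and $\min_iV_i(X^*)/\sqrt{|N|}\to\infty$. By Chebyshev's inequality, $\CNSW(X)\ge(\rho_k-o(1))\,\CNSW(X^*)$ with probability $1-o(1)$.
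\end{remark}

\subsection{Proofs from Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:triangle}]
Let $\tau\le t$, and condition on everything up to and including the allocation of item $\tau$. In each block, the agent to be retired after item $t$ is uniform among the $n-\tau+1$ active agents. So these $m$ agents together receive at most $1/(n-\tau+1)$ of item $\tau$ in expectation. Summing over $\tau\le t$ gives $H_n-H_{n-t}$. Their total load is also at most $m$.

For $t<n$ we have $H_n-H_{n-t}\le\ln\frac n{n-t}$. Every agent is eventually retired, so the expected amount assigned is at most
\[
m+\sum_{h=1}^{n-1}\min\Big\{m,\ln\frac nh\Big\}\ \le\ m+n\int_0^1\min\Big\{m,\ln\frac1x\Big\}\,dx\ =\ m+(1-e^{-m})n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $L\ge2$ be an integer and $n_j=L^{k-j+1}$. Each class consists of $k$ blocks, of sizes $n_1,\dots,n_k$. Initially all classes survive. For $j=k,k-1,\dots,1$, phase $j$ is a triangle on the blocks of size $n_j$ of the $j$ surviving classes. After the phase, a uniformly random survivor $i_j$ is eliminated. This defines a random instance $I$ that does not depend on the algorithm.

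In hindsight, match each item of phase $j$ to the agent of class $i_j$ retired just after it. This indivisible matching $X^*$ has $\CNSW(X^*)=(\prod_jn_j)^{1/k}$.

The class $i_j$ is chosen uniformly after phase $j$ has been allocated. By Lemma~\ref{lem:triangle}, it receives at most $c_jn_j+1$ from that phase in expectation. It likes no later item. Let $v_i(I)$ be the expected value of class $i$ on instance $I$. Then
\[
\E_I[v_{i_j}(I)]\ \le\ c_jn_j+1+\sum_{l>j}n_l\ \le\ \Big(c_j+\frac2L\Big)n_j .
\]
The classes $i_1,\dots,i_k$ are a permutation of $[k]$, so H\"older's inequality gives
\[
\E_I\Big[\prod_iv_i(I)^{1/k}\Big]\ \le\ \prod_j\big(\E_I[v_{i_j}(I)]\big)^{1/k}\ \le\ \prod_j\Big(c_j+\frac2L\Big)^{1/k}\cdot\CNSW(X^*).
\]
Some fixed instance satisfies this bound, and the factor tends to $\rho_k$ as $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cef}]
Fix $s\in(0,2)$. For large $n$, put $h=\lceil e^{-s}n\rceil$ and $T=n-h$. Each class has a block of $n$ agents and $h$ spare agents. The first phase consists of the first $T$ items of a triangle on the two blocks. Then a uniformly random class $i$ is chosen, and $l$ denotes the other class. The second phase has $2h$ items, liked by the $h$ active agents of class $i$ and the $h$ spare agents of class $l$.

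Let $Q$ be the amount assigned in the first phase, and let $R$ be the total load of the retired agents. By Lemma~\ref{lem:triangle},
\[
\E[R]\le\sum_{t=1}^T(H_n-H_{n-t})=T-h(H_n-H_h)=T-hs+o(n).
\]

We next show that $\E[Q]=T-o(n)$. Let $Z_t$ be the sum, over the two blocks, of the average load of the active agents after the $t$-th retirement. Then
\[
Z_t=Z_{t-1}+\frac{q_t}{n-t+1}+\eta_t,
\]
where $q_t\le1$ is the assigned amount of item $t$, and $\eta_t$ is the change caused by the retirement. The $\eta_t$ are martingale differences with $|\eta_t|\le2/h$. Hence $Z_T\le s+\sum_t\eta_t$, and the last sum has mean zero and variance at most $4n/h^2=o(1)$. As $s<2$, Chebyshev's inequality gives $\Pr[Z_T=2]=o(1)$.

The input may end at any time, so the algorithm is non-wasteful after every item. If a first-phase item is not fully assigned, all active agents are therefore saturated, and $Z_T=2$. Thus $Q=T$ with probability $1-o(1)$, as required.

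All $2h$ agents who like the second-phase items end up saturated. Otherwise non-wastefulness would assign all $2h$ items to them, which saturates them anyway. Since $i$ is independent of the first phase, $\E[V_i(X)]=h+\E[R]/2$.

Class $l$ receives $h$ units in the second phase, and class $i$ could match these units to its active agents. It could also match class $l$'s share of the $t$-th first-phase item to its own agent retired after that item. Hence $\E[V_i^*(Y_l(X))]\ge h+\E[Q]/2$.

Averaging the $\alpha$-CEF inequality over the random instance gives
\[
\alpha\ \le\ \frac{2h+T-hs+o(n)}{2h+T-o(n)}\ \longrightarrow\ 1-\frac{s}{e^s+1}\qquad(n\to\infty).\qedhere
\]
\end{proof}

\subsection{Proofs from Section~\ref{sec:pof}}\label{app:pof}

\begin{lemma}\label{lem:abel}
Let $v_1\ge\dots\ge v_k\ge0$, $\;0<d_1\le\dots\le d_k$ and $u_1,\dots,u_k\ge0$. If $\sum_{i\ge j}u_i\le d_j\sum_{i\ge j}v_i$ for every $j$, then $\prod_jv_j\ge\prod_j(u_j/d_j)$.
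\end{lemma}

\begin{proof}
The hypothesis implies $\sum_{i\ge j}u_i/d_i\le\sum_{i\ge j}v_i$. Let $w_0=0$ and $w_j=1/(v_j+\eps)$ for $\eps>0$. Multiply the $j$-th inequality by $w_j-w_{j-1}\ge0$ and add. This gives $\sum_iw_iu_i/d_i\le\sum_iw_iv_i\le k$. Apply AM--GM and let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
\textbf{The guarantees.} Order the classes so that $v_1\ge\dots\ge v_k$, and let $u_i=V_i(X^*)$ for a divisible matching $X^*$. Fix $j$, and put $P=\{j,\dots,k\}$, $u(P)=\sum_{i\in P}u_i$ and $v(P)=\sum_{i\in P}v_i$.

For (a), call an item \emph{wanted} if, on its arrival, it is liked by an unmatched agent of a class in $P$. The wanted items and the matched agents of these classes cover all edges at these classes. So $u(P)$ is at most the size of this cover. At most $j-1$ eligible classes lie outside $P$, so \textsc{Random} gives each wanted item to $P$ with conditional probability at least $1/j$. The expected number of wanted items is thus at most $j\,v(P)$. Hence $u(P)\le(j+1)v(P)$, and Lemma~\ref{lem:abel} applies with $d_j=j+1$.

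For (b), let $X$ be the given matching. Split $u(P)$ according to where $X$ places each item.
\begin{itemize}
\item Items given to classes in $P$ contribute at most $v(P)$.
\item Discarded items are liked only by matched agents, so they contribute at most $v(P)$.
\item Items given to a fixed class $l<j$ contribute at most $\sum_{i\in P}V_i^*(Y_l(X))\le v(P)/\alpha$.
\end{itemize}
Lemma~\ref{lem:abel} therefore applies with $d_j=2+(j-1)/\alpha$.

\medskip\noindent\textbf{The instance.} Fix $k$ and $\alpha$, and let the integer $L$ tend to infinity. Put $n_j=L^{k-j+1}$ and $h_j=\lfloor n_j/\alpha\rfloor\ge n_j$. Class $j$ has $n_j$ \emph{flexible} agents. Phase $j$ consists of $n_j+(j-1)h_j$ \emph{early} items followed by $n_j$ \emph{late} items, all liked by the flexible agents of class $j$. Each early item of phase $j$ is also liked by $j$ \emph{private} agents, one in each of the classes $1,\dots,j$, who like nothing else.

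Class $j$ can take all of phase $j$, using private agents for the early items and flexible agents for the late ones. This gives an indivisible matching with
\[
u_j=2n_j+(j-1)h_j=\Big(2+\frac{j-1}\alpha-o(1)\Big)n_j .
\]
In each part it remains to show that $v_j\le(1+o(1))n_j$.

\medskip\noindent\textbf{Tightness of (b).} In phase $j$, give $n_j$ early items to the flexible agents, give $h_j$ early items to each class $l<j$, and discard the late items. This matching is non-wasteful, and
\[
v_j=n_j+\sum_{p>j}h_p=(1+o(1))n_j .
\]
Class $j$ likes only items of phases $p\ge j$. No bundle contains more than $h_p$ items of phase $p$. Hence $V_j^*(Y_l(X))\le\sum_{p\ge j}h_p\le v_j/\alpha$ for all $l$, and the matching is $\alpha$-CEF.

\medskip\noindent\textbf{Tightness of (a).} Take $\alpha=1$, run \textsc{Random}, and write $n=n_j$. Exactly the classes $1,\dots,j$ are eligible for each of the $jn$ early items of phase $j$. The number $B$ of these items that go to class $j$ is therefore binomial, with mean $n$ and variance at most $n$.

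While $f\ge1$ flexible agents of class $j$ are unmatched, such an item goes to its private agent with probability $1/(f+1)$. In expectation, at most $1/f$ private agents are matched in this way before $f$ decreases. Once $f=0$, at most $\max\{B-n,0\}$ further early items go to class $j$. So class $j$ gains at most $n+H_n+\sqrt n$ in phase $j$ in expectation, where the first term counts all its flexible agents. It likes only $O(n/L)$ items of other phases. Hence $v_j\le(1+o(1))n_j$.
\end{proof}

\end{document}
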